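# On the Supersymmetric Complexity of Ising Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quenched complexity of Ising mixed $p$-spin models, even or odd, whose Parisi measure has a nondegenerate gap. In an interval of free energies adjacent to equilibrium, the generalized TAP landscape near the upper end of the gap splits into valleys. We prove that their typical number is given by the supersymmetric formula. If the gap is the topmost one and a strict stability condition holds, we prove that supersymmetry is unbroken in such an interval. That is, every physical solution of the TAP equations is a nondegenerate minimum, and the signed and unsigned counts agree. Combined with the known phase diagram of the pure $p$-spin model in zero field, this gives, for all $p\ge3$ and near equilibrium, the complexity of TAP solutions between the Gardner and static temperatures. It also gives a positive complexity of clusters in the Gardner phase. The interval is not explicit, and the Sherrington–Kirkpatrick model is not covered.

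---

The frozen phases of mean-field spin glasses are distinguished by the support of the Parisi measure. In the Sherrington–Kirkpatrick (SK) model it is an interval [2]. In the Ising $p$-spin model it has a gap at all temperatures below the static transition $T_s$. It consists of two points down to the Gardner temperature $T_G$, and of a point and an interval below $T_G$ [3,4]. A gap is expected to come with exponentially many metastable states, whose growth rate is the complexity.

The standard computation counts solutions of the Thouless–Anderson–Palmer (TAP) equations with the sign of their Hessian determinant, and selects a supersymmetric saddle point. The outcome is the Legendre transform of the Parisi functional with a prescribed break point [5,6]. Crisanti, Leuzzi, Parisi and Rizzo [1] found this solution to be unphysical in the SK model, and retained it for the $p$-spin model above $T_G$. They stressed that reading the signed count as a number of states is an assumption. They also left open whether the clusters of states proposed in [7] have a complexity. In this letter we settle both points near equilibrium.

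For $x,x'\in\mathbb R^N$ put $R(x,x')=N^{-1}\sum_ix_ix_i'$ and $q_x=\|x\|^2=R(x,x)$. The Gibbs weight is $\exp(H(\sigma)+h\sum_i\sigma_i)$, where
$$H(x)=\sum_{p\ge2}\beta_pN^{(1-p)/2}\sum J_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}$$
has independent standard Gaussian couplings and $0<\sum2^p\beta_p^2<\infty$. Its covariance is $N\xi(R)$ with $\xi(s)=\sum\beta_p^2s^p$. We set $\theta(s)=s\xi'(s)-\xi(s)$.

All free energies are multiplied by $-\beta/N$, so that physical minima become maxima. The TAP functional is
$$\mathcal T_0(x)=\frac{H(x)}N+\frac1N\sum_i[hx_i-I(x_i)]+\frac{\xi(1)-\xi(q_x)-(1-q_x)\xi'(q_x)}2,$$
where $I(a)=\sum_\pm\frac{1\pm a}2\ln\frac{1\pm a}2$. Its critical points solve the TAP equations
$$x_i=\tanh\big[\partial_iH(x)+h-(1-q_x)\xi''(q_x)x_i\big].\tag{1}$$

An *order parameter* is a distribution function $\zeta$ on $[0,1]$. Let $\Phi_\zeta$ solve
$$\partial_s\Phi+\tfrac12\xi''(\Phi_{yy}+\zeta\Phi_y^2)=0,\qquad\Phi(1,y)=\ln2\cosh y,\tag{2}$$
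and put $\mathcal P(\zeta)=\Phi_\zeta(0,h)-\frac12\int_0^1\zeta\,d\theta$. The equilibrium free energy is $F=\min\mathcal P$ [9,10]. The functional is strictly convex [11], and its minimizer $\zeta_*$ is the Parisi measure. Define
$$dX_s=\zeta\xi''\Phi_y(s,X_s)\,ds+\sqrt{\xi''}\,dW_s,\quad X_0=h,\qquad M_s=\Phi_y(s,X_s),\qquad\Gamma_\zeta(s)=\mathbb EM_s^2.$$
The process $M$ is a martingale. We write $\Gamma=\Gamma_{\zeta_*}$ and recall that $\Gamma(s)=s$ on the support of $\zeta_*$.

The expression $\mathcal T_0$ is not correct at every $x$. The correct one is the generalized TAP functional of Chen, Panchenko and Subag [8]:
$$\mathcal T(x)=\frac{H(x)}N+\min_\zeta\frac1N\sum_iV_{\zeta,q_x}(x_i),\qquad V_{\zeta,q}(a)=ha+\inf_y[\Phi_\zeta(q,y)-ay]-\frac12\int_q^1\zeta\,d\theta .$$
The choice $\zeta\equiv1$ gives $\mathcal T_0$. We call a solution of (1) *physical* if $\mathcal T(x)=\mathcal T_0(x)$. This is the global form of the Plefka criterion $x_P:=1-\xi''(q_x)N^{-1}\sum_i(1-x_i^2)^2\ge0$.

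We say that a support point $b\in(0,1)$ of $\zeta_*$ *ends a nondegenerate gap* if
$$m_*:=\zeta_*(b-)>0\quad\text{and}\quad\Gamma(s)>s\ \text{ on some interval }(b-d_0,b).\tag{G}$$
Nothing is assumed about the rest of the Parisi measure. Take $6d<\min(d_0,b/2)$ and $\varepsilon<d/10$, and impose a break point $m$ across the gap:
$$P(m)=\min\{\mathcal P(\zeta):\zeta=m\text{ on }J\},\qquad J=[b-6d,\,b-\varepsilon).$$
The supersymmetric complexity is
$$\Sigma(f)=\min_{m_*/2\le m\le1}m\,[P(m)-f].\tag{3}$$
Its stationarity conditions, $\Sigma=-m^2P'$ and $f=(mP)'$, are the recipe used in [1,5].

**Theorem 1.** *Assume (G) and fix $d$. There is $\delta>0$ such that the following holds for all sufficiently small $\varepsilon$.*

*(i) With probability tending to one, no two points of*
$$\{x\in[-1,1]^N:\ |q_x-b|\le\varepsilon,\ \mathcal T(x)\ge F-\delta\}$$
*have overlap in $[b-5d,b-d]$. Hence $R>b-3d$ is an equivalence relation on this set. We call its classes valleys.*

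*(ii) Let $\mathcal N(f)$ be the number of valleys on which $\max\mathcal T\ge f$. There is $\delta_1>0$ such that, for $F-\delta_1<f<F$,*
$$N^{-1}\ln\mathcal N(f)\to\Sigma(f)>0\quad\text{in probability.}$$
*Moreover $\Sigma(f)/(F-f)\to m_*$ as $f\uparrow F$.*

A valley might still contain exponentially many saddles and marginal minima, as is expected when supersymmetry is broken. Our main result excludes this under the strict stability condition
$$b=\max\operatorname{supp}\zeta_*,\qquad m_*>0,\qquad\Gamma'(b)<1,\qquad\Gamma(s)<s\ \text{ on }(b,1].\tag{S}$$
Here $1-\Gamma'(b)=1-\xi''(b)\,\mathbb E(1-M_b^2)^2$ is the replicon eigenvalue. Condition (S) implies (G).

**Theorem 2.** *Assume (S), and take $d,\varepsilon$ as in Theorem 1. There are $c,\delta_2>0$ such that, with probability tending to one, every physical solution of (1) with $\mathcal T_0(x)\ge F-\delta_2$ satisfies*
$$-N\nabla^2\mathcal T_0(x)\succeq c\,\mathrm{Id},\qquad x_P\ge c.$$
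*These solutions are exactly the maxima of the valleys that reach $F-\delta_2$, one per valley. Thus, for $F-\delta_2<f<F$, the number of physical solutions with $\mathcal T_0\ge f$ equals their signed count, and its quenched growth rate is $\Sigma(f)$.*

For pure spherical models, quenched counts follow from the Kac–Rice formula and a second moment [13]. For Ising spins, Boursier [14] conjectured a quenched Legendre formula and proved annealed lower bounds. She then showed that the supersymmetric formula is not the annealed complexity in general. She also identified it, for convex $\xi$ and under a strict Plefka condition, with a large deviation rate at levels $f>F$, where states are typically absent [15]; see also [16]. Our theorems concern the other side of $F$, where the complexity is positive. They do not require quenched and annealed counts to agree.

To count the valleys we give each one an independent Gaussian energy of variance $\kappa N$. This amounts to a model with covariance $\xi(R)+\kappa\mathbf 1\{R>b-3d\}$, which we can construct only near the top of the landscape. We prove the two halves of a Parisi formula for it. Theorem 2 needs a further argument, because free energy estimates cannot detect an unstable mode that lives on few sites.

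We begin with the standard tools. "With overwhelming probability" (w.o.p.) means with probability at least $1-e^{-cN}$ for large $N$. An error $o(1)$ in such a statement stands for an arbitrarily small constant.

W.o.p., $H/N$ and its first three derivatives, measured in the norm $\|\cdot\|$, are bounded on the unit ball [17]. So all our landscapes have moduli of continuity independent of $N$, and can be replaced by their values on nets of size $e^{O(N)}$. Functionals that are Lipschitz in the sup norm of $H/N$ concentrate w.o.p. Let $\mathbb S_q=\{x\in[-1,1]^N:q_x=q\}$. By shrinking $x$, or moving it towards the nearest vertex, we can bring it to $\mathbb S_q$ with a displacement of at most $|q-q_x|^{1/2}$.

From [11,12] we use that $|\Phi_y|<1$, that $0<\Phi_{yy}\le1$, and that $\Phi_\zeta$ is Lipschitz in $\zeta\in L^1$ and in $s$. The functions $\Gamma_\zeta$ and $\Gamma_\zeta'$ are jointly continuous in $(\zeta,s)$. The derivative of $\mathcal P$ at $\zeta$ towards $\zeta'$ is $\frac12\int(\zeta'-\zeta)\xi''(\Gamma_\zeta-s)\,ds$.

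If $\Psi$ solves the equation in (2) with a bounded coefficient $\chi\ge0$, Itô's formula gives, for any bounded adapted $v$,
$$\Psi(q,y)\ge\mathbb E\Big[\Psi(1,\tilde X_1)-\tfrac12\int_q^1\chi\xi''v^2ds\Big],\qquad\tilde X_s=y+\int_q^s\chi\xi''v\,dr+\int_q^s\sqrt{\xi''}\,dW.\tag{4}$$
Equality holds for $v_s=\Psi_y(s,\tilde X_s)$. Take $\Psi=\Phi_{\zeta'}$, let $v=M$ be the martingale of $\zeta$ started from $M_q=a$, and use $\ln2\cosh\tilde X_1\ge M_1\tilde X_1-I(M_1)$. Both inequalities are equalities when $\zeta'=\zeta$ and $y=X_q$. Therefore
$$V_{\zeta',q}(a)-V_{\zeta,q}(a)\ge\tfrac12\int_q^1(\zeta'-\zeta)\,\xi''\,\big(\mathbb E[M_s^2\mid M_q=a]-s\big)\,ds.\tag{5}$$

We use Ruelle cascades [10] in additive form, as in [15]. Fix $0<m_1<\dots<m_k\le1$. The edges leaving each vertex of depth $j-1$ carry a Poisson process of intensity $m_je^{-m_ju}du$. Let $u_\alpha$ be the sum along the path to the leaf $\alpha$. If $A_\alpha$ is a function of independent marks along that path, then
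$$\max_\alpha(u_\alpha+A_\alpha)\overset d=A_0+\max_\alpha u_\alpha,\qquad A_k=A,\quad A_{j-1}=m_j^{-1}\ln\mathbb E_je^{m_jA_j},\tag{6}$$
where $\mathbb E_j$ averages the marks of depth $j$. The same holds for $\frac12\ln\sum_\alpha e^{2(\cdot)}$. The variable $\max u_\alpha$ has exponential tails, and $A_0\le\ln\mathbb Ee^A$.

If $A$ is replaced by $A+\tau w$ with $w$ bounded, then $\partial_\tau A_0$ is the mean of $w$ under the density $\prod_je^{m_j(A_j-A_{j-1})}$. By summation by parts, this density is within a factor $e^{\pm2|\tau|\|w\|_\infty}$ of its value at $\tau=0$. We call this the *tilting bound*.

For continuous $V$ on $[-1,1]$ put $E_V(x)=H(x)+\sum_iV(x_i)$. Solve the equation in (2) on $[0,q]$ with terminal value $\max_a[V(a)+ay]$. Let $\mathcal P(\zeta;q,V)$ be its value at $(0,0)$, minus $\frac12\int_0^q\zeta\,d\theta$. This is continuous in all three arguments, and $\mathcal P(\zeta;q,V_{\zeta,q})=\mathcal P(\zeta)$. Since $V_{\zeta,q}''\le-1$, the tilting bound gives, for continuous $\varphi$ and uniformly in $q$,
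$$\mathcal P(\zeta;q,V_{\zeta,q}+\tau\varphi)\le\mathcal P(\zeta)+\tau\,\mathbb E\varphi(M_q)+o(\tau).\tag{7}$$
The error is $O(\tau^2)$ if $\varphi$ is Lipschitz.

Odd interactions are handled by Talagrand's positivity principle, in the uniform form of [18, Theorems 1 and 2]. Tilt any probability measure on a Euclidean unit sphere by $e^{g_v}$. Here $g_v$ is Gaussian with covariance $v^2\sum_{p\ge1}4^{-p}t_p^2(z\cdot z')^p$, and the $t_p$ are independent and uniform on $[0,1]$. As $v\to\infty$, the scalar product of two samples becomes nonnegative, and the Ghirlanda–Guerra identities hold on average over $(t_p)$. Both limits are uniform in the measure and in the dimension.

**Lemma 1.** *Let $G,G'$ be centered Gaussian processes on a countable set, with variances $O(N)$, independent of random numbers $a_i$. Suppose the maxima of $a+G$ and $a+G'$, and their soft maxima $\frac12\ln\sum e^{2(\cdot)}$, are $O(N)$ in $L^1$. Put $\Delta=(\operatorname{Cov}G-\operatorname{Cov}G')/N$. Take a fixed number of kernels $\mathcal K_l(i,j)$, each a scalar product of unit vectors, and fix $\eta\in(0,\frac14]$ and $\eta'>0$. Suppose $\Delta(i,i)\le\eta$, and $\Delta(i,j)\ge-\eta$ whenever all $\mathcal K_l(i,j)>-\eta'$. Then*
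$$\mathbb E\max(a+G)\le\mathbb E\max(a+G')+C\sqrt\eta\,N+o(N),$$
*where $C$ depends only on the $O(N)$ bounds.*

*Proof.* For $L\ge2$ we have $\sum e^{Ly_i}\le e^{(L-2)\max y}\sum e^{2y_i}$. So replacing each maximum by $L^{-1}\ln\sum e^{L(\cdot)}$ costs $O(N/L)$. Add to the exponent an independent $g_v$ for each kernel, at a cost $O_v(1)$. Along $\sqrt t\,G+\sqrt{1-t}\,G'$ the derivative is $\frac12LN\,\mathbb E\langle\Delta(i,i)-\Delta(i,j)\rangle$. By positivity this is at most $2LN\eta$ for large $v$. Take $L=\eta^{-1/2}$. ∎

Suppose $\zeta=m_j$ on $[q_{j-1},q_j)$, where $0=q_0<\dots<q_k=q$. Attach to the cascade a Gaussian field $z_\alpha\in\mathbb R^N$ with independent coordinates of covariance $\xi'(q_{\alpha\wedge\alpha'})$, and a field $Y_\alpha$ of covariance $N\theta(q_{\alpha\wedge\alpha'})$. On $\mathbb S_q$, the covariances of $H(x)+Y_\alpha$ and $z_\alpha\cdot x$ differ by $ND(R,q_{\alpha\wedge\alpha'})$, where
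$$D(r,s)=\xi(r)-\xi(s)-\xi'(s)(r-s).$$
Checking each monomial shows that $D(r,s)\ge0$ for $s\ge0$ and $r\ge-s$. Lemma 1 and (6) then give Guerra's bound [19]: for every $\zeta$, w.o.p.,
$$\max_{\mathbb S_q}E_V/N\le\mathcal P(\zeta;q,V)+o(1).\tag{8}$$
By continuity this holds simultaneously over compact families of $(q,V)$.

We now turn to the valleys. They must persist along the whole interpolation, so we prove the overlap gap in that generality. Write $V_*=V_{\zeta_*,b}$ and $E_*=E_{V_*}$. Call $(\zeta,q,V)$ *admissible* if
$$|q-b|\le\varepsilon,\qquad\|V-V_*\|_\infty\le\sqrt\varepsilon,\qquad\|\zeta-\zeta_*\|_1\le\varepsilon,$$
and $\zeta$ equals a constant $m$ on $J$. Then $m=m_*+o_\varepsilon(1)$ and $\mathcal P(\zeta;q,V)=F+o_\varepsilon(1)$.

By approximation we may take $\zeta$ to be a step function as above, with $[q_{\ell-1},q_\ell)=J$. Write $\gamma$ for the ancestor of $\alpha$ at depth $\ell$, and $z_\gamma,Y_\gamma$ for the fields accumulated up to it. Let $H^t,Y^t,z^t$ be independent Brownian motions in $t$ whose values at time one are $H,Y,z$. On a net $\mathcal X\subset\mathbb S_q$ define
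$$\mathcal W_t(\alpha,x)=u_\alpha+\sum_iV(x_i)-\frac N2\int_0^q\zeta\,d\theta+H^t(x)+Y^t_\alpha+z^{1-t}_\alpha\cdot x .$$
Let $\mathcal U_{t,t'}$ be the same expression with the last two terms replaced by $Y^t_\gamma+z^{t'}_\gamma\cdot x$. The next lemma is a version of Talagrand's two-replica bound [9].

**Lemma 2.** *For a suitable absolute constant $C$, let*
$$\Lambda(s)=\max_{0\le\lambda\le1/4}\lambda\big[(b-s)-e^{C\lambda}(b-\Gamma(s))\big].$$
*Fix $t+t'\le1$. W.o.p., whenever $\alpha,\alpha'$ have the same ancestor $\gamma$ and $R(x,x')=s\in[b-6d,b-\varepsilon]$,*
$$\mathcal U_{t,t'}(\alpha,x)+\mathcal U_{t,t'}(\alpha',x')\le N[2F-\Lambda(s)+o_\varepsilon(1)].$$
*For $t=0$ the bound holds whenever $R(x,x')\le s$. The term $o_\varepsilon(1)$ is uniform in $t,t'$, the net and the admissible data.*

*Proof.* The maximum concentrates, by (6) applied conditionally on $H^t$ and by Gaussian concentration. So it suffices to bound its mean. By Jensen's inequality we may take $t'=1-t$. We may also restrict $R(x,x')$ to an arbitrarily narrow window around a fixed $s$. Maximizing $u_\alpha-u_\gamma$ produces independent marks that contribute $O(1)$.

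The numbers $2u_\gamma$ form a cascade with parameters $m_j/2$, $j\le\ell$. Append one level with parameter $m$. To two leaves of the new tree assign a $2\times2$ matrix $\mathsf Q$. If their last common vertex has depth $j\le\ell$, all its entries equal $q_j\wedge s$. If they coincide, it has $q$ on the diagonal and $s$ off it.

We compare two processes. The first is $H^t(x)+H^t(x')+\hat Y$, where $\hat Y$ has covariance $tN\sum_{i,j}\theta(\mathsf Q_{ij})$. The second is $\hat z^1\cdot x+\hat z^2\cdot x'$, where the coordinates of $\hat z^i,\hat z^j$ have covariance $t\xi'(\mathsf Q_{ij})$. Then $\Delta=t\sum_{i,j}D(R_{ij},\mathsf Q_{ij})$, where $(R_{ij})$ is the overlap matrix of two pairs.

As kernels take the normalized scalar products of the vectors $x$, $x'$ and $x+x'$. Take also the kernels $\operatorname{Re}w^n$, $n\ge1$, where
$$w=\big[R_{11}+R_{22}+\mathrm i(R_{12}-R_{21})\big]/2q.$$
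These come from the tensor powers of $x+\mathrm ix'$.

Suppose all the kernels are nonnegative. Then $w$ is real, so $R_{12}=R_{21}$. Also $R_{11},R_{22}\ge0$, and the mean $\bar R$ of the four entries is nonnegative. The function $\xi$ is convex on $[0,1]$ and its even derivatives at $\bar R$ are nonnegative, so
$$\sum_{i,j}\xi(R_{ij})\ge2\xi\big(\tfrac{R_{11}+R_{22}}2\big)+2\xi(R_{12})\ge4\xi(\bar R).$$
This gives $\Delta\ge0$ when all entries of $\mathsf Q$ are equal. In the other case, Cauchy–Schwarz for the differences $x-x'$ gives $R_{11}+R_{22}-2R_{12}\le2(q-s)$, up to the width of the window. Hence $R_{12}>-s$, and all four terms of $\Delta$ are nonnegative. By compactness, finitely many kernels suffice for any tolerance $\eta$. So Lemma 1 applies.

By (6), the contributions of $\hat Y$ and $2Y^t_\gamma$ cancel up to $O(\varepsilon N)$. Add the term $\frac\lambda2N(\|x-x'\|^2-2(q-s))$, which vanishes for $R=s$ and is positive for $R<s$. Then drop all constraints. At $t=0$ no comparison is needed, so there this step covers all $R\le s$.

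The problem now factorizes over sites. The two total fields at a site share a part of variance $\xi'(s_t)$, and each has variance $\xi'(q_t)$, where
$$\xi'(s_t)=t\xi'(s)+(1-t)\xi'(b-\varepsilon),\qquad\xi'(q_t)=t\xi'(q)+(1-t)\xi'(b-\varepsilon).$$
In particular $s_t\ge s$. Let $\hat\zeta$ be $\zeta$ with its plateau extended to $q_t$. At a cost $o_\varepsilon(1)$, replace $V$ by $V_{\hat\zeta,q_t}$.

For $\lambda=0$ the value is $2\mathcal P(\hat\zeta)+O(\varepsilon)$. Under the tilted law, the maximizers $a_0,a_0'$ are two copies of $M_{q_t}$ whose paths coincide until $s_t$ and then evolve independently. Thus
$$\mathbb E(a_0-a_0')^2=2[\Gamma_{\hat\zeta}(q_t)-\Gamma_{\hat\zeta}(s_t)]\le2[b-\Gamma(s)]+o_\varepsilon(1).$$
By strong concavity, adding $\frac\lambda2(a-a')^2$ raises the one-site maximum by at most $\frac\lambda2(a_0-a_0')^2/(1-2\lambda)$. The tilting bound concludes the proof. ∎

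By (G), $\Lambda>0$ on $[b-6d,b)$. Take $t=1$ and the data $(\zeta_*,b,V_*)$, and let $\varepsilon\to0$. Together with (8) this shows that, w.o.p.,
$$E_*(x)+E_*(x')\le N[2F-\Lambda(R(x,x'))+o(1)]\qquad\text{for }x,x'\in\mathbb S_b,\ R(x,x')\ge b-6d.\tag{9}$$

Set $\delta=\frac1{10}\min_{[b-6d,\,b-d/2]}\Lambda$. For small $\varepsilon$, no two points of the shell $|q_x-b|\le\varepsilon$ with $E_*\ge N(F-3\delta)$ have overlap in $[b-5d,b-d]$. If $R(x,x')$ and $R(x',x'')$ exceed $b-d$, the triangle inequality gives $R(x,x'')>b-5d$. So the relation is transitive. Since $\mathcal T\le E_*/N+O(\varepsilon)$ on the shell, this proves Theorem 1(i). Distinct classes are at distance at least $3\sqrt d$, so there are at most $e^{C_0N}$ of them, with $C_0=C_0(d)$.

We come to the upper bound on the count. Call a family of points *separated* if its pairwise overlaps are at most $b-3d$. Let $Q_{q,V}(\sigma)$ be the maximum, over separated families of $\lceil e^{\sigma N}\rceil$ points of $\mathbb S_q$, of the minimum of $E_V/N$ on the family. It is Lipschitz in $H/N$, so it concentrates.

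**Proposition 3.** *There is $\sigma_0>0$ such that, for small $\varepsilon$, admissible data and $0\le\sigma\le\sigma_0$, w.o.p.*
$$Q_{q,V}(\sigma)\le\mathcal P(\zeta;q,V)-\sigma/m+o(1).$$

*Proof.* Take $\varepsilon,\sigma_0$ so small that the right side exceeds $F-\delta/4$, and put $\kappa=2\sigma/m^2$. The valleys depend on the disorder, which obstructs Gaussian integration by parts. We therefore interpolate in $n$ steps and freeze the valleys during each step.

For $0\le i<n$ let $\mathcal U_i=\mathcal U_{i/n,\,1-(i+1)/n}$. Call $(\gamma,x)$ *high* if $\mathcal U_i(\alpha,x)\ge N(F-\delta)$ for some descendant $\alpha$ of $\gamma$. By Lemma 2, w.o.p. the high points of each $\gamma$ split into at most $e^{C_0N}$ classes of the relation $R>b-3d$. Let $j_i(\gamma,x)\ge1$ number these classes. Put $j_i=0$ for points that are not high, or if the splitting fails.

Let $g_{\gamma,j}$, $0\le j\le e^{C_0N}$, be independent centered Gaussians of variance $\kappa N$. For $t\in\{i/n,(i+1)/n\}$ put
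$$Z(t,i)=N(F-\delta/4)\vee\max_{\alpha,x}\big[\mathcal W_t(\alpha,x)+g_{\gamma,j_i(\gamma,x)}\big].$$
By (6), $Z/N$ is bounded in $L^2$. The labels $j_i$ are independent of the increments exchanged during step $i$. So Lemma 1 gives
$$\mathbb EZ(\tfrac{i+1}n,i)\le\mathbb EZ(\tfrac in,i)+o(N).\tag{10}$$

We claim that, with probability tending to one,
$$\mathcal W_t+\max_j|g_{\gamma,j}|\ge N(F-\delta/2)\quad\Longrightarrow\quad\mathcal U_i\ge N(F-\delta)\ \text{ and }\ \max_j|g_{\gamma,j}|\le\delta N/8.\tag{11}$$
Indeed,
$$|\mathcal W_t-\mathcal U_i|+\max_j|g_{\gamma,j}|\le B_\alpha+CN/\sqrt n,\qquad B_\alpha=\sum_{l\le N}|\tilde z_{\alpha,l}|+|\tilde Y_\alpha|+\max_j|g_{\gamma,j}|.$$
Here $\tilde z,\tilde Y$ collect the time increments and the levels deeper than $\ell$. The variances of $\tilde z_{\alpha,l}$ and $\tilde Y_\alpha/\sqrt N$ are $O(\varepsilon+1/n)$. So for any $K$ we have $\ln\mathbb Ee^{KB_\alpha}\le N$ once $\varepsilon$, $1/n$ and $\kappa$ are small. Then (6) gives $\max(\mathcal U_i+KB_\alpha)\le N(F+C_1)$, with $C_1$ depending only on the model.

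Choose $K=8(1+C_1/\delta)$, and then $\varepsilon,n,\sigma_0$ accordingly, with $C/\sqrt n<\delta/4$. Write $\mathcal U_i=N(F-r)$, so that $B_\alpha\le N(C_1+r)/K$. The premise of (11) gives $r\le\frac34\delta+(C_1+r)/K$. Hence $r\le\delta$ and $B_\alpha\le\delta N/8$, which proves the claim.

By (11), only points with $\mathcal W_t\ge N(F-\delta/2)$ affect $Z$. At $t=i/n$ these points are high for both adjacent steps, so $j_{i-1}$ and $j_i$ induce the same partition on them. Averaging over $g$ gives $\mathbb EZ(\frac in,i-1)=\mathbb EZ(\frac in,i)+o(N)$. Thus the inequalities (10) can be chained.

At $t=0$, Lemma 2 shows that each $\gamma$ has at most one class. The only relevant extra energy is then $g_{\gamma,1}$, which is a mark at depth $\ell$. By (6) and the chain,
$$\mathbb EZ(1,n-1)\le N[\mathcal P(\zeta;q,V)+\kappa m/2]+o(N).$$

At $t=1$, the leaf that maximizes $u_\alpha+Y_\alpha$ has $\mathcal W_1(\alpha,\cdot)=E_V+O(1)$. Suppose the median of $Q_{q,V}(\sigma)$ is at least $f>F-\delta/4$ along a subsequence. Moved to a fine net, an optimal family receives $e^{\sigma N}$ distinct labels. One of them has extra energy at least $N\sqrt{2\kappa\sigma}-o(N)$. Therefore $f+\sqrt{2\kappa\sigma}\le\mathcal P(\zeta;q,V)+\kappa m/2$, which is the assertion. ∎

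Let $m$ attain the minimum in (3), and let $\zeta$ attain $P(m)$. Since $P(m_*)=F$, we have
$$m(F-f)\le\Sigma(f)\le m_*(F-f).$$
As $f\uparrow F$, this forces $P(m)\to F$. By uniqueness of the Parisi measure, $\zeta\to\zeta_*$ and $m\to m_*$. This proves the positivity and the slope in Theorem 1(ii).

For $f$ near $F$, the data $(\zeta,q,V_{\zeta,q})$ are admissible for every $q$ in the shell. Move the maxima of the valleys to finitely many spheres, and use $\mathcal T\le E_{V_{\zeta,q}}/N$ on $\mathbb S_q$. Proposition 3 yields $N^{-1}\ln\mathcal N(f)\le\Sigma(f)+o(1)$.

For the lower bound, let $\omega$ be the uniform density on $[b-5d,b-d]$. Let $\zeta_\kappa$ minimize $\mathcal P(\zeta)+\frac\kappa2\int\omega\zeta$. It is unique, hence continuous in $\kappa\ge0$. By the first variation, its support consists of minima of
$$\mathcal G_\kappa(s)=\tfrac12\int_s^1\big[\xi''(r)(\Gamma_{\zeta_\kappa}(r)-r)+\kappa\omega(r)\big]dr .$$

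By (G), $\mathcal G_\kappa$ is strictly decreasing on any compact subinterval of $(b-d_0,b)$ once $\kappa$ is small. So $\zeta_\kappa$ equals a constant $m_\kappa$ on $J$, and $\mathcal P(\zeta_\kappa)=P(m_\kappa)$. Its first support point $q_\kappa$ above $J$ tends to $b$ and satisfies $\Gamma_{\zeta_\kappa}(q_\kappa)=q_\kappa$.

Write $\zeta,m,q$ for these objects and $V=V_{\zeta,q}$. Integration by parts gives, for every bounded nondecreasing $\chi\ge0$ and every order parameter $\zeta'$,
$$\int_0^q(\chi-\zeta)\big[\xi''(\Gamma_\zeta-s)+\kappa\omega\big]ds\ge0,\qquad\int_q^1(\zeta'-\zeta)\,\xi''(\Gamma_\zeta-s)\,ds\ge0.\tag{12}$$
Put $\sigma_\kappa=\kappa m^2/2$ and $f_\kappa=P(m)-\kappa m/2$.

**Proposition 4.** *For small $\kappa>0$ and every $\eta\in(0,\sigma_\kappa)$, w.o.p. $Q_{q,V}(\sigma_\kappa-\eta)\ge f_\kappa-\eta$.*

*Proof.* We use the cavity scheme of Aizenman, Sims and Starr [20]. The norm is controlled by a self-overlap correction, as in [21]. Let $L$ be a large integer and $\mathcal A=\{\pm j/L^2:1\le j\le L^2\}$. On $\mathcal A^N$ put
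$$\tilde E(x)=E_V(x)-\tfrac12LN\,D(q_x,q).$$
W.o.p. the points with $\tilde E\ge N(F-\delta)$ have $q_x=q+O(L^{-1/2})$, and so they split into at most $e^{C_0N}$ classes. All other points form one more class. If the splitting fails, use a single class. Let $g(x)$ be constant on classes, with independent centered Gaussian values of variance $\kappa N$. We claim that
$$\liminf_NN^{-1}\,\mathbb E\max(\tilde E+g)\ge P(m)+\kappa m/2-o_L(1).\tag{13}$$

The argument below is applied first with $\kappa=0$, where the classes play no role. That case shows that $\max_{\mathbb S_b}E_*/N\ge F-o(1)$. So for small $\kappa$ and large $L$ we have, w.o.p., $\max\tilde E\ge N(F-\delta/8)$ and $\max|g|\le\delta N/8$.

With $\lambda$ uniform on $[0,1]$, and $g_v$ evaluated at the unit vector along $x$, let
$$A_N=\mathbb E\ln\sum_x\exp\big[L(\tilde E+g)+\lambda\sqrt N\,q_x+g_v\big].$$
Since $\ln|\mathcal A|=o(L)$, it suffices to bound $(A_{N+1}-A_N)/L$ from below.

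Let $H'$ be the part of $H_{N+1}$ that does not involve the last spin. Both $H_N$ and $H_{N+1}$ can be written as $H'$ plus an independent process of bounded variance. In both sums, the points with $\tilde E<N(F-\delta/2)$ have exponentially small relative weight w.o.p. On the other points the classes agree with those defined from $H'$. So we may use the latter classes throughout, with an error $o(1)$. Expanding the covariances conditionally on $H'$ gives
$$\begin{aligned}A_{N+1}-A_N={}&\mathbb E\ln\Big\langle\sum_{a\in\mathcal A}e^{L[V(a)+az(x)+g'(x)]-\frac{L^2}2[a^2(\xi'(q_x)-\xi'(q))-\theta(q_x)+\theta(q)]}\Big\rangle\\&-\mathbb E\ln\langle e^{LY(x)}\rangle+o(1).\end{aligned}$$
The independent fields $z,Y,g'$ have covariances $\xi'(R)$, $\theta(R)$ and $\kappa\mathbf 1\{\text{same class}\}$. Outside a set of pairs of negligible Gibbs weight, the last covariance equals $\kappa\int_{-1}^R\omega$. This is a continuous nondecreasing function of the overlap.

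Without $g_v$, the Gibbs variance of $q_x$ is at most $N^{-1/2}$ on average over $\lambda$. This concentration survives the tilt by $g_v$, whose density has mean $O_v(1)$. Now condition on all the randomness in the Gibbs measure except the Gaussian coefficients of $g_v$. As $N\to\infty$ and then $v\to\infty$, the conditional overlap array approaches, in probability, the set of arrays that have a constant diagonal $\rho$ and satisfy the Ghirlanda–Guerra identities.

By Panchenko's ultrametricity theorem, such an array is a limit of cascade arrays whose order parameters converge to the distribution function $\mu$ of $R_{12}$. The cavity expression above is bounded, and continuous in the law of the covariance arrays [10, Chs. 1–3]. Put $\chi=L\mu$ on $[0,\rho)$ and $\chi=L$ on $[\rho,1]$. The cascade formula gives $L$ times
$$\Psi(0,0)-\frac12\int_0^1\chi\,d\theta+\frac\kappa2\int\chi\omega+\frac L2[\theta(1)-\theta(q)].\tag{14}$$
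Here $\Psi$ solves the equation in (2) with coefficient $\chi$ and
$$\Psi(1,y)=L^{-1}\ln\sum_{a\in\mathcal A}\exp L\big[V(a)+ay-\tfrac L2a^2(\xi'(1)-\xi'(q))\big].$$

We bound (14) by a martingale, in the spirit of [22]. Use (4) with the control $M_{s\wedge q}$, where $M$ is the martingale of $\zeta_\kappa$. In $\Psi(1,\cdot)$ keep only the letter nearest to $M_q$. With $c_0=\mathbb E[V(M_q)+M_q\int_0^q\sqrt{\xi''}\,dW]$, the quantity (14) is at least
$$c_0+\frac12\int_0^q\chi\big[\xi''(\Gamma_\zeta-s)+\kappa\omega\big]ds+\frac12\int_q^1(L-\chi)(s-q)\xi''\,ds-o_L(1),$$
uniformly in $\chi$. The last integral is nonnegative. The equality case of (4) gives $\mathcal P(\zeta)=c_0+\frac12\int_0^q\zeta\xi''(\Gamma_\zeta-s)\,ds$. So (12) proves (13).

Order the classes by their maxima. W.o.p., for all $j$, the $j$-th class has $g\le\sqrt{2\kappa N(\ln j+o(N))}$. The first $j$ maxima, moved to $\mathbb S_q$, are separated. Letting $L\to\infty$ in (13) and using concentration, we obtain
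$$\sup_{0\le\sigma\le C_0}\big[Q_{q,V}(\sigma)+\sqrt{2\kappa\sigma}\big]\ge P(m)+\kappa m/2-o(1).$$
By Proposition 3 and monotonicity of $Q_{q,V}$, values $\sigma\ge\sigma_0$ cannot contribute when $\kappa$ is small. For $\sigma\le\sigma_0$ the bracket is at most
$$P(m)+\kappa m/2-(\sqrt\sigma-\sqrt{\sigma_\kappa})^2/m+o(1).$$
So the supremum is approached only at $\sigma=\sigma_\kappa+o(1)$, where $Q_{q,V}\ge f_\kappa-o(1)$. ∎

It remains to pass from $E_V$ to $\mathcal T$. Fix $\eta'>0$. For $\zeta'$ in a finite $\eta'$-net of order parameters, put $\varphi=V-V_{\zeta',q}$. By (5) and (12), $\mathbb E\varphi(M_q)\le0$. By (7) there is $\tau>0$ for which $V+\tau\varphi$ is admissible and $\mathcal P(\zeta;q,V+\tau\varphi)\le P(m)+\tau\eta'/2$.

Apply Proposition 3 to $V+\tau\varphi$. Among the points given by Proposition 4, at most
$$\exp N\big[\sigma_\kappa-m(\tau\eta'/2-\eta)+o(1)\big]$$
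satisfy $N^{-1}\sum_i\varphi(x_i)\ge\eta'$. For small $\eta$ this is a negligible fraction. The other points have $\mathcal T\ge f_\kappa-\eta-C\eta'$ and lie in distinct valleys. Hence, for $F-\delta<f<f_\kappa$,
$$N^{-1}\ln\mathcal N(f)\ge\sigma_\kappa-o(1),\qquad\sigma_\kappa=m[P(m)-f_\kappa]\ge\Sigma(f_\kappa).$$

Finally, $f_\kappa$ is continuous, $f_0=F$, and $f_\kappa\le F+\kappa(m_*/2-m_\kappa)<F$ for small $\kappa>0$. So the values $f_\kappa$ fill an interval below $F$. Since $\Sigma$ is continuous, Theorem 1 follows, together with the identity $\Sigma(f_\kappa)=\sigma_\kappa$. ∎

We now assume (S) and prove Theorem 2. Here $M$ is the martingale of $\zeta_*$. A point is *near-optimal* if $\mathcal T(x)\ge F-\delta'$. The symbol $o(1)$ now includes errors that vanish with $\delta'$. All statements hold w.o.p., uniformly over near-optimal points.

*Step 1: location of the physical solutions.* Apply (7) and (8) with $\zeta_*$ and both signs of $\tau$. The choice $\varphi(a)=a^2$ gives, for all $x$,
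$$\mathcal T(x)\le F-c\,(\Gamma(q_x)-q_x)^2+o(1).\tag{15}$$
General $\varphi$ shows that the empirical law of a near-optimal $x$ is close to the law of $M_{q_x}$. By (8), $\zeta_*$ attains the minimum defining $\mathcal T(x)$ up to $o(1)$.

Let $q$ be a limit of self-overlaps of near-optimal physical solutions. Then $\Gamma(q)=q$, so $q\le b$. Moreover $\mathbb EV_{1,q}(M_q)=\mathbb EV_{\zeta_*,q}(M_q)$. The mean of the right side of (5), with $\zeta'\equiv1$, is $(1-\zeta_*(q))(\mathcal G_0(q)-\min\mathcal G_0)\ge0$. So equality holds in (5), which requires $\tilde X_1=X_1$. But
$$\tilde X_1-X_1=\operatorname{artanh}M_q-X_q+\int_q^b(1-\zeta_*)\xi''M_s\,ds$$
has positive conditional variance if $q<b$. Hence $q=b$.

From now on $x$ is any near-optimal point of the shell. By (15), $q_x=b+o(1)$, and so $x_P=1-\Gamma'(b)+o(1)$.

We claim that $\mathcal T=\mathcal T_0$ at every point whose empirical law is close to that of $M_b$. Start the diffusions $dM=(1-M^2)\sqrt{\xi''}\,dW$ from its coordinates at time $q_x$, and let $\Gamma_x(s)$ be their mean square, averaged over sites. Then $\Gamma_x(q_x)=q_x$. By (S) and continuity, $\Gamma_x'<1$ near $b$ and $\Gamma_x(s)<s$ beyond. So $\Gamma_x(s)\le s$ on $[q_x,1]$, and (5) with $\zeta\equiv1$ proves the claim.

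Write $-N\nabla^2\mathcal T_0=\mathsf H=\mathsf D+\mathsf B$, where $\mathsf D=\operatorname{diag}(1-x_i^2)^{-1}$ and
$$\mathsf B=(1-q_x)\xi''(q_x)\,\mathrm{Id}-\nabla^2H(x)+c(q_x)\,xx^{\mathsf T}/N$$
for a smooth function $c(\cdot)$. In operator norm, $\mathsf B$ is bounded and Lipschitz in $x$. Let $\mathsf H_K=\min(\mathsf D,K)+\mathsf B\preceq\mathsf H$.

*Step 2: extended directions.* We show that there is $c_1>0$ such that, for all large $K$ and every fixed $A$,
$$R(w,\mathsf H_Kw)\ge c_1\|w\|^2-o(1)\qquad\text{on }\ \mathcal C_A=\{\|w\|\le1,\ \max_i|w_i|\le A\}.\tag{16}$$
The use of a two-replica bound to exclude soft modes follows Sellke's work on spherical models [23].

First let $w$ be supported on $\{\mathsf D_{ii}\le K\}$. Taylor's formula for $\mathcal T(x\pm tw)$ has remainder $O_{A,K}(t^3)$. We let $\delta'\to0$ before $t\to0$. Since $\Gamma'(b)<1$, (15) gives
$$R(w,\mathsf Hw)\ge c\,R(x,w)^2-o(1).\tag{17}$$

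Let $\hat x$ be the restriction of $x$ to $\{\mathsf D_{ii}\le K_0\}$. The constant $K_0$ is fixed once, so that $R(x,\hat x)\ge c$. Then $\|\mathsf H\hat x\|\le C$, and near-optimality forces the derivative of $\mathcal T$ along $\hat x$ to be $o(1)$.

If $R(x,w)=0$, choose $t_\pm=O(t^2)+o(1)$ so that $x\pm tw-t_\pm\hat x\in\mathbb S_b$. Apply (9) to these two points. Because $\Gamma'(b)<1$, we have $\Lambda(s)\ge c(b-s)$. This yields $R(w,\mathsf Hw)\ge c\|w\|^2-o(1)$. If $R(x,w)\ne0$, subtracting a multiple of $\hat x$ gives
$$R(w,\mathsf Hw)\ge c\|w\|^2-C|R(x,w)|\,\|w\|-o(1).$$
Together with (17) this proves (16) for such $w$, with a constant independent of $A$ and $K$.

A component $w_2$ supported on $\{\mathsf D_{ii}>K\}$ adds at least $(K-C)\|w_2\|^2-C\|w_2\|\|w\|$. This is at least $\|w_2\|^2-C'\|w\|^2/K$, so (16) holds for large $K$.

*Step 3: the susceptibility.* For fixed $x$, the matrix $\nabla^2H(x)$ is a GOE matrix of variance $\xi''(q_x)/N$, up to rank two. So the spectral distribution of $\mathsf H_K$ is close to the free convolution of its diagonal part with a semicircle law. Deviations have probability $e^{-cN^2}$ [24]. By a net and the Hoffman–Wielandt inequality, this holds for all $x$ at once.

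Put $D_K=\min((1-M_b^2)^{-1},K)$. We use the following description of the free convolution of the law of $D_K$ with the semicircle law of variance $\xi''(b)$ [25]. If $r<1$ and $\xi''(b)\mathbb E(D_K-r)^{-2}<1$, then the point
$$z=r-\xi''(b)\,\mathbb E(D_K-r)^{-1}$$
lies strictly to the left of its support. The mean of $(\lambda-z)^{-1}$ under the convolution is $\mathbb E(D_K-r)^{-1}$.

By (S), the value $z=-(1-b)\xi''(b)$ is reached at some $r=O(1/K)$. Hence all but $o(N)$ eigenvalues of $\mathsf H_K$ exceed a positive constant. The sum of their inverses is at most $N[1-b+O(1/K)+o(1)]$.

We claim that any symmetric matrix $\mathsf A$ of bounded norm that has this spectral property and satisfies (16) obeys
$$\mathbb E\max_{w\in\mathcal C_A}\big[2\tau R(g,w)-R(w,\mathsf Aw)\big]\le(1-b)\tau^2+O(1/K)+o(1),\tag{18}$$
where $g$ is a standard Gaussian vector and $\tau$ is bounded.

To see this, let $\Pi$ project on the exceptional eigenvectors. Cover $\mathcal C_A$ by $e^{o(N)}$ convex cells, on each of which $\Pi w$ varies by $o(1)$. By Gaussian concentration it suffices to treat one cell. Let $w(g)$ be the maximizer in that cell, $\bar w$ its mean, and $w'=w-\bar w$. The expected maximum equals
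$$\mathbb E\big[2\tau R(g,w')-R(w',\mathsf Aw')\big]-R(\bar w,\mathsf A\bar w).$$
The last term contributes at most $o(1)$, by (16). Also $\|\Pi w'\|=o(1)$. Maximizing freely over the range of $1-\Pi$ proves (18).

*Step 4: localized directions.* Fix a small $\eta$, and then $K\ge1/\eta$. We shall choose thresholds $1=A_0<A_1<\dots<A_n$, with $n=\lceil\eta^{-2}\rceil$. Let $\|v\|=1$. For some $j$, the part of $v$ with $A_j<|v_i|\le A_{j+1}$ has norm at most $\eta$. Discarding that part costs at most $C\eta$ in a lower bound for $R(v,\mathsf Hv)$. What remains is $w+u$, where $w\in\mathcal C_{A_j}$, and $u$ is supported on a set $S$ with $|S|\le N/A_{j+1}^2$ on which $w$ vanishes.

Given $A_j$, choose an accuracy $\eta_j$ that is small in terms of $\eta$, $K$ and $A_j$. Then choose $\delta_j'$ so small that, at level $F-\delta_j'$:

- the errors in Steps 1–3, with $A=A_j$, are at most $\eta_j$;
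- the near-optimal part of the shell is covered by $e^{\eta_jN}$ balls of radius $\eta_j$.

The second property follows from (15) and from Theorem 1 with a smaller $d$. Finally take $A_{j+1}$ large in terms of $\eta_j$ and $\delta_j'$.

For each $S$, let $x^S$ be $x$ with its coordinates in $S$ set to zero. Define $\mathcal T^S$ by replacing $H(x)$ by $H(x^S)$ in $\mathcal T$. Then $|\mathcal T^S-\mathcal T|\le C/A_{j+1}\le\delta_j'/4$. Choose a maximal set $\mathcal Y_S$ of points of the shell that satisfy $\mathcal T^S\ge F-\delta_j'/2$ and have mutual distances above $2\eta_j$. W.o.p. it has at most $e^{\eta_jN}$ elements. Every $x$ in the shell with $\mathcal T(x)\ge F-\delta_j'/4$ is within $2\eta_j$ of some $y\in\mathcal Y_S$.

For such $y$, let $\mathsf A$ be the $S^c\times S^c$ block of $\min(\mathsf D(y),K)+\mathsf B(y^S)$. Both $\mathcal Y_S$ and $\mathsf A$ depend only on the couplings with no index in $S$. By interlacing and the Lipschitz bound on $\mathsf B$, the matrix $\mathsf A$ w.o.p. satisfies the hypotheses of (18), with errors that vanish with $\eta_j$.

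Condition on those couplings, and fix $u$ supported on $S$. The restriction $g_u$ of $\nabla^2H(y^S)u$ to $S^c$ involves only couplings with exactly one index in $S$. It is therefore centered Gaussian, with covariance
$$\|u\|^2\big[\xi''(q_{y^S})\,\mathrm{Id}+\xi'''(q_{y^S})\,y^S(y^S)^{\mathsf T}/N\big].$$
The rank-one part changes the mean in (18) by $O(N^{-1/2})$. Similarly, $R(u,\nabla^2H(y^S)u)$ is centered Gaussian with variance $O(1/N)$. So, when $\mathsf A$ satisfies the hypotheses of (18), with conditional probability at least $1-e^{-c\eta^2N}$,
$$R(u,\nabla^2H(y^S)u)+\max_w\big[2R(g_u,w)-R(w,\mathsf Aw)\big]\le(1-b)\xi''(b)\|u\|^2+C\eta.\tag{19}$$
There are at most $e^{3\eta_jN}$ choices of $S$, of $y$, and of $u$ in an $\eta$-net. Hence (19) holds for all of them w.o.p.

Now compare $x$ with $y$. The matrices $\mathsf B(x)$ and $\mathsf B(y^S)$ are close in operator norm. The truncated diagonal terms differ on $w$ by at most $C_KA_j^2\eta_j$. On $S$ we use only $\mathsf D\succeq\mathrm{Id}$. The Onsager term of $\mathsf B$ cancels the leading term on the right side of (19), and we obtain
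$$R(v,\mathsf H(x)v)\ge\big[1+(1-b)\xi''(b)\big]\|u\|^2-(1-b)\xi''(b)\|u\|^2-C\eta=\|u\|^2-C\eta .$$
On the other hand, (16) gives $R(v,\mathsf H(x)v)\ge c_1\|w\|^2-C\|u\|-C\eta$. The constants $C$ do not depend on $\eta$, and $\|u\|^2+\|w\|^2\ge1-\eta^2$. For small $\eta$, one of the two bounds exceeds a positive constant. Thus $\mathsf H(x)\succeq c\,\mathrm{Id}$ at every $x\in(-1,1)^N$ in the shell with $\mathcal T(x)\ge F-\min_j\delta_j'/4$.

*Step 5: one solution per valley.* Let $\delta_2$ be small, and consider a valley that reaches $F-\delta_2$. By (15), its maximum is not on the boundary of the shell. By Step 1 it is a local maximum of $\mathcal T_0$. It lies in the open cube, because $I'$ diverges at $\pm1$. So it is a physical solution.

Conversely, by Step 1 every physical solution above $F-\delta_2$ lies in a valley. By (9), two such solutions in the same valley are at a distance that vanishes with $\delta_2$. The segment joining them then lies in the region of strict concavity found in Step 4, so they coincide. This proves Theorem 2. ∎

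We can now return to the Ising $p$-spin model, $\xi(s)=\beta^2s^p$ with $p\ge3$ and $h=0$. We use three results of Zhou [4].

1. For $T<T_s$ the origin is an isolated atom of the Parisi measure, and there is a next support point $b$. The support is $\{0,b\}$ exactly when $T_G\le T<T_s$ (Theorem 1.1).
2. For $T_G<T<T_s$ one has $\Gamma'(b)<1$ and $\Gamma(s)<s$ on $(b,1]$, and $\mathcal G_0$ is minimal only at $0$ and $b$ (Propositions 3.2 and 3.3, and Eq. (3.22)).
3. The zeros of $\Gamma(s)-s\Gamma'(s)$ in $(0,b)$ form a level set of a smooth function all of whose critical points are strict minima (Eqs. (3.1e)–(3.1j)).

The second result gives (S). By the third, $\Gamma(s)/s$ has at most two critical points in $(0,b)$. So $\Gamma(s)-s$ has a constant strict sign just below $b$. That sign is positive, because $b$ minimizes $\mathcal G_0$. Hence (G) holds at every $T<T_s$.

**Corollary.** *Consider the pure Ising $p$-spin model with $p\ge3$ and $h=0$, and levels $f<F$ sufficiently close to $F$.*

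*(a) For $T_G<T<T_s$, with probability tending to one, all physical TAP solutions with $\mathcal T_0\ge f$ are nondegenerate minima of the TAP free energy. Their quenched complexity is given by*
$$\Sigma=-m^2\partial_mP_1,\qquad f=\partial_m(mP_1),\qquad\partial_qP_1=0,$$
*along a branch of solutions issuing from $(m_*,b)$. Here, with $z$ standard Gaussian,*
$$P_1(m,q)=\frac1m\ln\mathbb E\big[2\cosh\big(z\sqrt{\xi'(q)}\big)\big]^m+\frac{\xi(1)-\xi(q)-(1-q)\xi'(q)-m\theta(q)}2 .$$

*(b) For $0<T\le T_G$, the clusters, meaning the valleys of $\mathcal T$ at the first positive overlap $b$, have the strictly positive quenched complexity (3).*

*Proof.* Only the formula in (a) remains to be checked. For small $\kappa$, the minima of $\mathcal G_\kappa$ lie near $0$ and $b$. Near $0$ we have $\Gamma_{\zeta_\kappa}(s)\le\xi'(s)<s$ for $s>0$, and near $b$ we have $\Gamma_{\zeta_\kappa}'<1$. So $\zeta_\kappa$ has just two atoms, at $0$ and $q_\kappa$. Thus $(m_\kappa,q_\kappa)$ is an interior local minimum of $P_1+\kappa m/2$. The identity $\Sigma(f_\kappa)=\sigma_\kappa$ is then the stated formula. ∎

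We finally discuss what these results leave to other solutions. A saddle point that breaks supersymmetry describes pairs of minima and saddles joined by a soft mode [26]. Under (S), Theorem 2 shows that near equilibrium a typical sample has no physical solution of this kind at all. In the $p$-spin model they are predicted to take over beyond a level $f_G$, at which the replicon vanishes [7,27]. Our interval comes from compactness arguments, and we do not show that it reaches $f_G$.

Below $T_G$ we count clusters, and not the individual solutions inside them. Part (b) is therefore compatible with the conclusion of [1] that the supersymmetric complexity of stable states vanishes there. In the SK model condition (G) fails, and the complexity is expected to break supersymmetry [26,28]. The exact count of solutions inside a cluster of the Gardner phase presumably requires a solution of that type.

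---

[1] A. Crisanti, L. Leuzzi, G. Parisi and T. Rizzo, *On spin-glass complexity*, arXiv:cond-mat/0307543.
[2] P. Lopatto, arXiv:2607.11756.
[3] E. Gardner, Nucl. Phys. B **257**, 747 (1985).
[4] Y. Zhou, *On the Gardner transition in the Ising pure p-spin glass II*, arXiv:2608.06523.
[5] R. Monasson, Phys. Rev. Lett. **75**, 2847 (1995).
[6] A. Annibale, A. Cavagna, I. Giardina and G. Parisi, arXiv:cond-mat/0304698.
[7] A. Montanari and F. Ricci-Tersenghi, arXiv:cond-mat/0301591.
[8] W.-K. Chen, D. Panchenko and E. Subag, *Generalized TAP free energy*, Comm. Pure Appl. Math. **76** (2023).
[9] M. Talagrand, Ann. of Math. **163**, 221 (2006).
[10] D. Panchenko, *The Sherrington–Kirkpatrick Model* (Springer, 2013).
[11] A. Auffinger and W.-K. Chen, Comm. Math. Phys. **335**, 1429 (2015); Probab. Theory Relat. Fields **161**, 817 (2015).
[12] A. Jagannath and I. Tobasco, Probab. Theory Relat. Fields **167**, 615 (2017).
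[13] A. Auffinger, G. Ben Arous and J. Černý, Comm. Pure Appl. Math. **66**, 165 (2013); E. Subag, Ann. Probab. **45**, 3385 (2017).
[14] J. Boursier, arXiv:2604.20660.
[15] J. Boursier, arXiv:2607.29330.
[16] Y. R. Pei, arXiv:2610.06490.
[17] G. Ben Arous, E. Subag and O. Zeitouni, Comm. Pure Appl. Math. **73**, 1732 (2020).
[18] D. Panchenko, *A note on Talagrand's positivity principle*, arXiv:0708.2453.
[19] F. Guerra, Comm. Math. Phys. **233**, 1 (2003).
[20] M. Aizenman, R. Sims and S. Starr, Phys. Rev. B **68**, 214403 (2003).
[21] J.-C. Mourrat and D. Panchenko, *Extending the Parisi formula along a Hamilton–Jacobi equation*, Electron. J. Probab. **25** (2020).
[22] J.-C. Mourrat, *Un-inverting the Parisi formula*, arXiv preprint (2023).
[23] M. Sellke, arXiv:2409.15728.
[24] L. Pastur, Theor. Math. Phys. **10**, 67 (1972); A. Guionnet and O. Zeitouni, Electron. Commun. Probab. **5**, 119 (2000).
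[25] P. Biane, Indiana Univ. Math. J. **46**, 705 (1997).
[26] T. Aspelmeier, A. J. Bray and M. A. Moore, arXiv:cond-mat/0309113.
[27] A. Crisanti, L. Leuzzi and T. Rizzo, arXiv:cond-mat/0406649.
[28] T. De Chirico and L. Leuzzi, arXiv:2609.04006.
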